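# Critical Points of Linear Convolutional Networks via Partial Fractions

Claude

*Autonomous unpublished manuscript*

*Abstract.* Kohn, Merkh, Montúfar, and Trager described the critical points of a linear convolutional network (LCN) with stride one in terms of polynomials with repeated roots. We give a short proof of their characterization. After division by the end-to-end filter, the Jacobian of the network has an image spanned by partial fractions. The simple poles account for the tangent space of a multiple root locus, and a double pole occurs exactly when a single filter has a repeated root. At a critical point of the square loss, a double pole forces a polynomial relation on the training data, which we obtain from one division with remainder. The argument also applies to smaller data sets and to generic linear perturbations of any smooth loss.

*Key words.* Linear network, convolution, critical point, multiple root locus, partial fractions.

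*AMS subject classifications.* 68T07, 14P10, 90C23.

## 1 Introduction

Training a neural network means minimizing a loss over a set of functions that is accessible only through a parameterization. Where the parameterization degenerates, it can create critical points that are invisible in function space [9]. For an LCN with stride one, the parameterization is the multiplication of polynomials of prescribed degrees.

The central result of Kohn, Merkh, Montúfar, and Trager [5, Theorems 5.2–5.4 and Corollary 5.5] determines the critical points of such a network. For the square loss with generic data, a nonzero polynomial comes from a critical point if and only if it is critical on its multiple root locus and can be split into filters without repeated roots. Here we give a simpler proof of this result.

**Main results.** In Section 2 we fix the setting. In Section 3 we prove two elementary lemmas, on partial fractions and on tangent spaces of multiple root loci. In Section 4 we give a direct proof of the remaining theorem of [5], which concerns the function space. That theorem was already elementary, and we only shorten the argument.

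In Section 5 we prove the theorems on critical points. The simplification lies in two steps.

- In [5], the image of the Jacobian is found from a homogeneous Bézout identity with degree bounds (Lemma 5.12). It is expressed through the greatest common divisor of the cofactors (Proposition 5.11) and compared with a tangent space by divisibility arguments. We observe that each layer contributes a *coordinate subspace* in one common basis of partial fractions. The image is then found by taking a union of basis vectors, and the comparison is immediate.
- In [5], generic data are handled by rewriting the loss as a distance to a target filter (Section 6.1), describing the fibers of the parameterization (Lemma 5.7), and bounding the dimensions of projections of incidence sets. We replace these steps by one identity, which expresses $n+1$ linear functions of the labels as polynomials in $n$ unknowns.

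No result of [5] is used. Theorem 4.1 and statements 5.1–5.5 carry the same numbers here as there.

**Overview of previous works.** *Convolutional networks.* The statements just mentioned are due to [5]. So are the ideas of comparing the image of the Jacobian with a tangent space and of counting dimensions. We know of no other proof of Theorems 5.2–5.4. The sequel [6] treats arbitrary strides by bounding unions of normal spaces. Its Theorem 2.12 leaves the degenerate parameters of stride-one layers as a separate alternative, so it does not give Theorem 5.4. Numbers of complex critical points are studied in [8].

*Multiplication of polynomials.* For two factors, the Jacobian determinant is the Sylvester resultant; see [3, Lemma 5.7]. Singularities of the multiplication map are analyzed in [2].

*Multiple root loci.* Lemma 3.1 below is the classical partial fraction decomposition. Lemma 3.2 is also known; see [4, Theorem 7.1], [7, Lemma 2.1], and [10, Theorem 3.3]. The work closest to our method is that of Lee and Sturmfels [7]. They compute the tangent space with a Lagrange basis, which is the case of simple poles. They also parameterize the conormal variety by apolarity [7, Theorem 2.5]. Our identity (4) is an elementary relative of that parameterization.

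**Notation.** We write $V_d$ for the space of real binary forms of degree $d$ in $x,y$. Real subspaces, linear maps, and bilinear forms are extended to $\mathbb C$ without change of notation. A form is *square-free* if it is nonzero and has no repeated complex root. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

## 2 Linear convolutional networks

A filter $w=(w[0],\dots,w[d])$ acts with stride one on a signal $\xi$ by $\xi\mapsto(\sum_j w[j]\,\xi_{i+j})_i$. We identify $w$ with the form $\sum_j w[j]\,x^{d-j}y^j\in V_d$. Shifts add under composition, so composing convolutions multiplies their forms.

Fix filter sizes $k_1,\dots,k_L$, and put $n_i=k_i-1$ and $n=n_1+\dots+n_L$. We leave aside the trivial case $n=0$. The *parameterization* of the LCN is
$$
\mu\colon V_{n_1}\times\dots\times V_{n_L}\to V_n,\qquad \theta=(w_1,\dots,w_L)\mapsto w_1\cdots w_L .
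$$
Its image $\mathcal M$ is the *function space*. The architecture is *filling* if $\mathcal M=V_n$.

A *loss* is a function $\mathcal L=\ell\circ\mu$, where $\ell\colon V_n\to\mathbb R$ is smooth. Thus $\theta$ is critical for $\mathcal L$ if and only if $d\ell(\mu(\theta))$ vanishes on $\operatorname{Im}d\mu(\theta)$.

Let $d_L$ be the output dimension and $d_0=d_L+n$ the input dimension. Let $W(P)\in\mathbb R^{d_L\times d_0}$ be the matrix of the convolution with $P\in V_n$. For data $X\in\mathbb R^{d_0\times N}$ and $Y\in\mathbb R^{d_L\times N}$, the *square loss* is
$$
\ell_{X,Y}(P)=\|A_XP-Y\|^2,\qquad\text{where } A_XP:=W(P)X .
$$
The norm comes from the Frobenius product $\langle\cdot,\cdot\rangle$.

## 3 Partial fractions and multiple roots

The *root pattern* of a nonzero $P\in V_n$ is the partition $\lambda=(\lambda_1,\dots,\lambda_r)$ of $n$ formed by the multiplicities of its distinct complex roots. The *multiple root locus* $\Delta_\lambda\subseteq V_n$ consists of the real forms $Q_1^{\lambda_1}\cdots Q_r^{\lambda_r}$, where the $Q_j$ are complex linear forms, possibly proportional. We write $P\in\operatorname{Crit}(\ell|_{\Delta_\lambda})$ if $P$ is a smooth point of $\Delta_\lambda$ and $d\ell(P)$ vanishes on $T_P\Delta_\lambda$.

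To avoid roots at infinity, we use $n+1$ *charts*. For $t\in\{0,\dots,n\}$, the substitution $y=1+tx$ respects products and identifies $V_d$ with the polynomials in $x$ of degree at most $d$. The coefficient of $x^n$ in $P$ becomes $P(1,t)$. If $P\ne0$, this is nonzero for at least one $t$, and we always work in such a chart. Then every factor of $P$ in $V_d$ has degree exactly $d$, and
$$
P=\psi(c,a):=c\prod_{j=1}^r(x-a_j)^{\lambda_j},\qquad c\ne0,\quad a_1,\dots,a_r\in\mathbb C\text{ distinct}. \tag{1}
$$

**Lemma 3.1.** *Let $f\in\mathbb C[x]$ have degree $d$. The space $\{v/f:\deg v\le d\}$ has a basis consisting of $1$ and the fractions $(x-a)^{-s}$ with $s\ge1$ and $(x-a)^s\mid f$.*

*Proof.* These $d+1$ functions lie in the space, whose dimension is $d+1$. They are independent, because in a linear combination the pole of highest order at a given point cannot cancel. ∎

**Lemma 3.2.** *The form $P$ in (1) is a smooth point of $\Delta_\lambda$, and $T_P\Delta_\lambda$ has the complex basis*
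$$
P,\quad \frac{P}{x-a_1},\ \dots,\ \frac{P}{x-a_r}. \tag{2}
$$

*Proof.* Up to nonzero scalars, these are the partial derivatives of $\psi$ at $(c,a)$. They are independent by Lemma 3.1, so $\psi$ embeds a neighborhood of $(c,a)$ in $\mathbb C^{r+1}$.

Take small disjoint discs around the $a_j$. By continuity of roots, a complex form $Q_1^{\lambda_1}\cdots Q_r^{\lambda_r}$ near $P$ has $\lambda_j$ roots in the $j$-th disc, counted with multiplicity. It has at most $r$ distinct roots, hence exactly one in each disc. So it equals $\psi(c',a')$ with $(c',a')$ near $(c,a)$.

This form is real exactly when $c'$ is real and conjugation permutes the $a'_j$ as it permutes the $a_j$. These conditions define a real subspace $E$ of dimension $r+1$ that spans $\mathbb C^{r+1}$. Restricting $\psi$ to $E$ gives the claim. ∎

## 4 Function space

**Theorem 4.1.** *The function space $\mathcal M$ is a full-dimensional semi-algebraic subset of $V_n$. In particular, it satisfies no nontrivial polynomial equation. The architecture is filling if and only if at most one $k_i$ is even.*

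*Proof.* The image of a real polynomial map is semi-algebraic, by the Tarski–Seidenberg theorem [1, Chapter 2]. The set $\mathcal M$ contains all polynomials with $n$ distinct real roots. These form a nonempty open set, since sign changes survive small perturbations.

Suppose that at most one $n_i$ is odd. Every $P\in V_n$ is a product of $\lfloor n/2\rfloor$ real quadratic forms, possibly reducible, and one more linear form if $n$ is odd. Give $\lfloor n_i/2\rfloor$ quadratics to layer $i$, and give the linear form to the layer of odd degree. This shows $P\in\mathcal M$.

If two of the $n_i$ are odd, every member of $\mathcal M$ is divisible by a product of two real linear forms. The form $x^n+y^n$ is not. ∎

## 5 Optimization

### 5.1 Critical points and multiple root loci

We first state the results and illustrate them. The proofs follow at the end of this subsection.

**Proposition 5.1.** *If $\ell$ is convex and $\theta\in\operatorname{Crit}(\mathcal L)$, then $\theta$ is a global minimum or two of its filters share a nonconstant factor.*

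**Theorem 5.2.** *If $\theta\in\operatorname{Crit}(\mathcal L)$ and $P=\mu(\theta)\neq0$ has root pattern $\lambda$, then $P\in\operatorname{Crit}(\ell|_{\Delta_\lambda})$.*

**Theorem 5.3.** *Let $\kappa$ be any partition of $n$, and let $P\in\operatorname{Crit}(\ell|_{\Delta_\kappa})$. Then every $\theta\in\mu^{-1}(P)$ whose filters are square-free is critical for $\mathcal L$.*

**Theorem 5.4.** *Let $N\ge d_0$, and let $(X,Y)$ be generic. At every critical point $\theta$ of $\ell_{X,Y}\circ\mu$ with $\mu(\theta)\ne0$, all filters are square-free.*

The condition $\mu(\theta)\ne0$ is tacit in [5], and it cannot be dropped. The zero form has no root pattern, and for $L=3$ every point $(0,0,w_3)$ is critical for every loss. The same exception is made explicit in [6, Theorem 2.12].

Let the distinct irreducible real factors of $P\ne0$ have degrees $\delta_j\in\{1,2\}$ and multiplicities $\nu_j$. These numbers form the *real root multiplicity pattern* of $P$. Following [5], we call it *compatible* with the architecture if there are sets $S_j\subseteq\{1,\dots,L\}$ with $|S_j|=\nu_j$ such that $\sum_{j:\,i\in S_j}\delta_j=n_i$ for every layer $i$.

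**Corollary 5.5.** *For data as in Theorem 5.4, a nonzero form $P$ with root pattern $\lambda$ is the image of a critical point of $\ell_{X,Y}\circ\mu$ if and only if $P\in\operatorname{Crit}(\ell_{X,Y}|_{\Delta_\lambda})$ and its real root multiplicity pattern is compatible with the architecture.*

**Example 5.6.** In the chart $y=1$, let $P=x^3$, and let $\ell$ be the squared Euclidean distance to the coefficient vector of $x^3+\alpha x+\beta$. The tangent space $T_P\Delta_{(3)}$ is spanned by $P$ and $P/x$, so $P$ is critical on $\Delta_{(3)}$.

At the factorization $(x,x,x)$, the image of $d\mu$ equals this tangent space. This factorization is therefore critical for all $\alpha,\beta$. At the factorization $(x^2,x)$, the image also contains $P/x^2=x$. This factorization is critical only if $\alpha=0$. The double pole imposes one more condition on the target.

The general case follows the same pattern.

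**Proposition 5.7.** *Let $P=\mu(\theta)$ be as in (1), and let $m_j\ge1$ be the largest multiplicity of $a_j$ in a single filter of $\theta$. Then $\operatorname{Im}d\mu(\theta)$ has the complex basis*
$$
P,\qquad \frac{P}{(x-a_j)^s}\quad(1\le j\le r,\ \ 1\le s\le m_j). \tag{3}
$$

*Proof.* The product rule gives
$$
\frac{d\mu(\theta)(v_1,\dots,v_L)}{P}=\frac{v_1}{w_1}+\dots+\frac{v_L}{w_L}.
$$
By Lemma 3.1, the $i$-th summand ranges over the span of $1$ and the $(x-a_j)^{-s}$ with $(x-a_j)^s\mid w_i$. The union of these lists, multiplied by $P$, is (3). It is independent by Lemma 3.1 for $f=P$. ∎

*Proof of Proposition 5.1.* Suppose that the filters are pairwise coprime, and let $P=\mu(\theta)$. If $P\ne0$, then $m_j=\lambda_j$ for all $j$, so (3) has $n+1$ elements. If $P=0$, then one filter is zero and the others are nonzero constants. In both cases $d\mu(\theta)$ is surjective. Hence $d\ell(P)=0$, and $P$ minimizes the convex function $\ell$. ∎

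*Proof of Theorem 5.2.* The functional $d\ell(P)$ vanishes on the list (3), which contains the list (2). ∎

*Proof of Theorem 5.3.* The filters are nonzero, so $P\neq 0$. Its root pattern $\lambda$ arises by merging parts of $\kappa$, so $\Delta_\lambda\subseteq\Delta_\kappa$. Hence $d\ell(P)$ vanishes on (2). Since all $m_j=1$, the lists (2) and (3) coincide. ∎

*Proof of Theorem 5.4.* Suppose that $\theta$ is critical, that $P=\mu(\theta)\ne0$, and that some filter has a repeated root. Write $P$ as in (1), with the roots numbered so that $m_1\ge2$. By Proposition 5.7, the functional
$$
\varphi(v):=\tfrac12\,d\ell_{X,Y}(P)(v)=\langle A_XP-Y,\,A_Xv\rangle
$$
vanishes on (2) and on $P/(x-a_1)^2$. Apply Lemma 3.1 to $f=(x-a_1)\prod_{j=1}^r(x-a_j)$. It shows that these polynomials span all multiples of degree at most $n$ of
$$
g:=\frac{P}{cf}=(x-a_1)^{\lambda_1-2}\prod_{j\ge2}(x-a_j)^{\lambda_j-1},\qquad e:=\deg g=n-r-1 .
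$$
Therefore $\varphi(x^i)=\varphi(x^i\bmod g)$ for $0\le i\le n$. Since $g$ is monic, $x^i\bmod g=\sum_{h=0}^{e-1}R_{ih}(a)\,x^h$, where the $R_{ih}$ are polynomials with integer coefficients. Setting $z_h=\varphi(x^h)$ and $b_i(X,Y)=\langle Y,A_Xx^i\rangle$, we obtain
$$
b_i(X,Y)=\langle A_X\psi(c,a),\,A_Xx^i\rangle-\sum_{h=0}^{e-1}R_{ih}(a)\,z_h,\qquad i=0,\dots,n. \tag{4}
$$

The $n+1$ right-hand sides are real polynomials in the entries of $X$ and in $1+r+e=n$ further variables $(c,a,z)$. Together with the entries of $X$, they outnumber the variables, so they are algebraically dependent over $\mathbb R$. Thus the data satisfy
$$
F\big(X,\,b(X,Y)\big)=0 \tag{5}
$$
for a nonzero real polynomial $F$ that depends only on the chart and on the tuple $\lambda$.

Equation (5) does not hold identically in $(X,Y)$. Indeed, $A_X$ is injective for all $X$ of rank $d_0$, and these $X$ form a nonempty open set. For each of them the matrices $A_Xx^i$ are independent, so $Y\mapsto b(X,Y)$ is onto $\mathbb R^{n+1}$. The pairs $(X,b(X,Y))$ therefore cover a nonempty open set, on which $F$ cannot vanish identically.

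There are finitely many charts and tuples $\lambda$, so generic data satisfy none of the equations (5). ∎

*Proof of Corollary 5.5.* Read $S_j$ as the set of layers that receive the $j$-th irreducible factor. By unique factorization, compatibility then says that $P=\mu(\theta)$ for some $\theta$ with square-free filters. The two conditions are sufficient by Theorem 5.3, and necessary by Theorems 5.2 and 5.4. ∎

### 5.2 Generalization to fewer samples and other losses

The proof of Theorem 5.4 gives somewhat more than was stated.

**Remark 5.8.** The hypothesis $N\ge d_0$ served only to make the open set of $X$ with injective $A_X$ nonempty. For this, $Nd_L\ge n+1$ suffices. Indeed, put $M=\lceil (n+1)/d_L\rceil$, so that $M\le N$ and $Md_L\le d_0$. Counting from one, the columns $d_L,2d_L,\dots,Md_L$ of $W(P)$ contain every coefficient of $P$. Choose $X$ to select these columns.

One may also treat $X$ as a constant in (4). The conclusion then holds for *every* $X$ with injective $A_X$ and for generic $Y$.

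The authors of [5] expect Theorem 5.4 to extend to sufficiently generic losses. The following is one precise version.

**Proposition 5.9.** *Let $\ell$ be smooth. For Lebesgue-almost every linear form $b$ on $V_n$, the conclusions of Theorem 5.4 and Corollary 5.5 hold for $\ell-b$.*

*Proof.* Suppose that a critical point with $P\ne0$ has a filter with a repeated root. The derivation of (4), with $\varphi=d\ell(P)-b$, gives
$$
b(x^i)=d\ell(\psi(c,a))(x^i)-\operatorname{Re}\sum_{h=0}^{e-1}R_{ih}(a)\,z_h,\qquad i=0,\dots,n.
$$
Here $z\in\mathbb R^e$, and $(c,a)$ lies in one of the finitely many real spaces $E$ from the proof of Lemma 3.2. So $b$ lies in one of finitely many smooth images of $\mathbb R^n$ in $\mathbb R^{n+1}$, and these have measure zero. The corollary follows as before. ∎

## 6 Conclusion

For an LCN with stride one, the relation between critical points in parameter space and on multiple root loci can be read from the two lists (2) and (3). The first is always contained in the second, and they agree exactly when the filters are square-free. If they differ at a critical point, the data lie on a hypersurface. For larger strides, the layers need not contribute coordinate subspaces in this basis. It would be interesting to know whether a variant of the argument also shortens the proofs in [6].
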